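# Exact Conditions and Rates for Consistency of Bayesian Inference with Mixtures of Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian binary regression with a mixture of $K$ logistic regression experts whose parameters have independent $N(0,\sigma^2)$ priors. We give a necessary and sufficient condition on the prior of $K$ for the posterior to be consistent. For a nonstochastic $K=k_n$, the condition is that $k_n\to\infty$ and $\ln k_n=o(\sqrt n)$. For a fixed prior on $K$, it is that the support be infinite. Consistency then holds almost surely, for every measurable regression function and every predictor distribution with a logarithmic moment.

We also find the posterior contraction rate over Hölder classes, up to logarithmic factors, for all numbers of experts simultaneously. With smoothness $r$ and $s$ predictors, the best rate that any prior on $K$ can deliver is $n^{-r/(2r+s+\kappa)}$, where $\kappa=\max\{2,\,4-8r/(s+1)\}$. This is polynomially slower than the minimax rate. Letting the prior variance grow with $n$ removes the polynomial loss.

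## 1 Introduction

A mixture of experts (Jacobs, Jordan, Nowlan and Hinton 1991) averages simple regression models with weights that depend on the predictor. With logistic regression experts, it can approximate any smooth relation between a binary response $y$ and a predictor $x$ (Jiang and Tanner 1999). A Bayesian who uses this model must choose the number of experts $K$, or a prior for it. *Which choices let the posterior find the true relation, and how fast?*

Ge and Jiang (2006) gave sufficient conditions under independent normal priors with fixed variance. They took $x$ uniform on a cube and the log-odds twice continuously differentiable. They proved consistency in probability in two cases. In the first, $K=k_n\to\infty$ with $k_n\le n^a$ for some $a<1$. In the second, $K$ takes all large values and has a tail thinner than $\exp(-k^q)$ for some $q>1$, which excludes the geometric and Poisson priors. They obtained no rates.

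We keep their model and their prior on the parameters. Theorem 1 replaces both sufficient conditions by one that is necessary and sufficient. It also removes the smoothness and compactness assumptions, and gives almost sure convergence. Theorem 2 determines the rate as a function of the sample size, the smoothness and the number of experts, with matching upper and lower bounds. Theorem 3 shows that the gap between this rate and the minimax rate is due to the fixed prior variance.

Later work on related models has mostly concerned sufficient conditions and upper bounds. Norets and Pelenis (2014) prove consistency for covariate dependent mixtures. Norets and Pati (2017) and Norets and Pelenis (2022) obtain adaptive rates for mixtures of normal kernels with a prior on the scale. Bariletto, Nguyen, Ho and Rinaldo (2026) obtain nearly parametric rates for softmax gates when the truth is a finite mixture and the parameter space is compact. For Gaussian location mixtures, Bariletto and Walker (2026) show that the customary tail conditions on the prior can be dropped. For shallow ReLU networks, Nguyen, Westerhout and Arbel (2026) obtain nearly minimax fractional posteriors using growing variances or heavy tails, and Theorem 3 is in the same spirit. To our knowledge, neither a necessary and sufficient condition nor the exact nonparametric rate was known for the present model.

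We use the usual division into tail, entropy and approximation conditions (Ghosal, Ghosh and van der Vaart 2000; Lee 2000), with a likelihood bound of the kind given by Wong and Shen (1995). As in Castillo (2008), lower bounds come from sets that have too little prior mass. There are two difficulties.

First, $K$ may be far larger than $n$, so counting parameters is useless. We count only the experts that have a large parameter, and merge all the others into one 'block' whose entropy does not depend on $K$.

Second, the exact rate requires knowing how large the parameters must be to reach a given accuracy. Gates with slopes of size $L$ can divide the cube into about $L^{s/2}$ cells, and within a cell the mixture behaves like a convex combination of ridge functions. We make this precise in both directions. For approximation we use a Radon transform representation, as in Mao, Siegel and Xu (2024). For entropy we adapt the device of gridding 'point plus gradient' (Minty 1962; Dudley 1974). The two bounds meet at the exponent $\kappa$.

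## 2 Notation and Definitions

### 2.1 Models

Let $y\in\{0,1\}$, $x\in\mathbb R^s$ and $\psi(t)=1/(1+e^{-t})$. The *softmax combination* of scores $a_j(x)$ and outputs $p_j(x)\in[0,1]$ is
$$\mu(x)=\frac{1}{Z(x)}\sum_j e^{a_j(x)}p_j(x),\qquad Z(x)=\sum_je^{a_j(x)}.$$
An *expert* with parameter $\theta_j=(u_j,v_j,\alpha_j,\beta_j)$ has score $u_j+v_j^Tx$ and output $\psi(\alpha_j+\beta_j^Tx)$. A *$k$-expert mixture* is the softmax combination of $k$ experts. We identify a regression function $\mu$ with the conditional density $f(y|x)=\mu(x)^y\{1-\mu(x)\}^{1-y}$. The true ones are $\mu_0$ and $f_0$, and the predictor has law $P_X$.

Write $\Omega=[0,1]^s$ and $Q_D=[-D,D]^s$. For $r>0$, a function is in $C^r$ if it has bounded derivatives up to order $r_0=\lceil r\rceil-1$ and those of order $r_0$ are Hölder with exponent $r-r_0$. Let $\Phi_r$ be the family of laws with $X$ uniform on $\Omega$ and log-odds in $C^r(\Omega)$. The family $\Phi$ of Ge and Jiang (2006) requires continuous derivatives up to order two, bounded by a constant. Thus $\Phi\subset\Phi_2$.

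### 2.2 Bayesian inference

The data $(Y_i,X_i)_{i=1}^n$ are the first $n$ terms of an iid sequence. The number of experts $K$ has a prior $\lambda_n$, which may depend on $n$ and may be a point mass. Given $K=k$, the prior $\pi_k$ sets $u_1=0$ and $v_1=0$, and makes all other coordinates independent $N(0,\sigma^2)$. The variance is fixed except in Theorem 3. Put
$$\Lambda_n(f)=\prod_{i=1}^n\frac{f(Y_i|X_i)}{f_0(Y_i|X_i)},\qquad I_{n,k}=\int\Lambda_n\,d\pi_k,\qquad I_n=\sum_k\lambda_n(k)I_{n,k}.$$
The posterior probabilities of a set $S$ are
$$\Pr(S\mid k,\text{data})=\frac1{I_{n,k}}\int_S\Lambda_n\,d\pi_k,\qquad \Pr(S\mid\text{data})=\frac1{I_n}\sum_k\lambda_n(k)\int_S\Lambda_n\,d\pi_k .$$
By Fubini's theorem,
$$E\int_S\Lambda_n\,d\pi_k\le\pi_k(S).\tag{1}$$
The posterior mean of $\mu$ is denoted by $\hat\mu_n$.

Throughout, $\ell=\lceil\ln n\rceil$. Positive constants $c,C$ may change from line to line. Neither they nor the threshold implicit in 'for large $n$' depend on $k$.

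### 2.3 Consistency

Let $D_H^2(f,f_0)=\int\sum_y(\sqrt f-\sqrt{f_0})^2dP_X$. In $L_2(P_X)$ we have $\|\mu-\mu_0\|_2\le2D_H(f,f_0)$. We use the three notions of Ge and Jiang (2006).

**Definition 1.**

- *D-consistency* means that $\Pr(D_H(f,f_0)>\varepsilon\mid\text{data})\to0$ for each $\varepsilon>0$.
- *R-consistency* means that $\|\hat\mu_n-\mu_0\|_2\to0$.
- *C-consistency* means that the conditional error probability of the rule $I[\hat\mu_n>1/2]$ tends to the Bayes error.

Each notion implies the next, whether convergence is almost sure or in probability. Indeed, $\|\hat\mu_n-\mu_0\|_2\le2\varepsilon+\Pr(D_H>\varepsilon\mid\text{data})$, and the excess error is at most $2\|\hat\mu_n-\mu_0\|_2$ (Devroye, Györfi and Lugosi 1996, Theorem 2.2).

## 3 Results and Conditions

**Theorem 1** (*Consistency*). *Consider the condition*
$$\lim_{n\to\infty}\frac1n\ln\lambda_n\big[m\le K\le e^{\delta\sqrt n}\big]=0\quad\text{for all integers } m\ge1 \text{ and all }\delta>0.\tag{C}$$

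*a) If (C) holds, then D-, R- and C-consistency hold almost surely for every law of $(Y,X)$ with $E\ln(1+|X|)<\infty$.*

*b) If (C) fails, there is an infinitely differentiable $f_0\in\Phi$ for which neither D- nor R-consistency holds, even in probability.*

**Remark 1.** For $K=k_n$, condition (C) says that $k_n\to\infty$ and $\ln k_n=o(\sqrt n)$. For a prior that does not depend on $n$, it says that the support is infinite. No tail condition is involved.

To state the rates, fix $r>0$ and define
$$\kappa=\max\Big\{2,\ 4-\frac{8r}{s+1}\Big\},\qquad\varepsilon_n=n^{-r/(2r+s+\kappa)},$$
$$\rho_{n,k}=\min\Big[1,\ \max\Big\{k^{-r/s},\ \varepsilon_n,\ \Big(\frac{\ln^2k}{n}\Big)^{r/(2r+s)}\Big\}\Big].$$

**Theorem 2** (*Exact rates*). *There is a constant $A=A(r,s)$ with the following properties.*

*a) For every $f_0\in\Phi_r$, almost surely,*
$$\sup_{k\ge1}\Pr\big(D_H(f,f_0)>\rho_{n,k}\,\ell^{A}\mid k,\text{data}\big)\to0 .$$

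*b) There is a single $f_0\in\Phi_r$, which lies in $\Phi$ when $r=2$, such that almost surely*
$$\sup_{k\ge1}\Pr\big(D_H(f,f_0)<\rho_{n,k}\,\ell^{-A}\mid k,\text{data}\big)\to0 .$$
*In particular, for this $f_0$ and every choice of $\lambda_n$, $\Pr(D_H<\varepsilon_n\ell^{-A}\mid\text{data})\to0$ almost surely.*

*c) Suppose $\lambda_n=\lambda$, with $\lambda(k)\ge\exp(-Ck^{1+\kappa/s})$ for all large $k$. Then $\Pr(D_H>\varepsilon_n\ell^{A}\mid\text{data})\to0$ almost surely, for every $f_0\in\Phi_r$.*

**Remark 2.** The best rate $\varepsilon_n$ is attained whenever $\varepsilon_n^{-s/r}\le k\le\exp\{\varepsilon_n^{-\kappa/(2r)}\}$. It is attained without knowledge of $r$ by $k_n=n$, and by geometric or Poisson priors. For the family $\Phi$,
$$\varepsilon_n=n^{-2/(s+6)}\ \text{ if } s\le7,\qquad \varepsilon_n=n^{-2/\{s+8-16/(s+1)\}}\ \text{ if } s\ge7 .$$

The minimax rate for smoothness $r$ is $n^{-r/(2r+s)}$ (Yang 1999). The same model nearly reaches it once the variance is allowed to grow.

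**Theorem 3** (*Growing variance*). *Take $\sigma=n^2$ and $\lambda_n=\lambda$, where $e^{-Ck\ln(2k)}\le\lambda(k)\le Ce^{-ck}$ for all $k$. For every $r>0$ and $f_0\in\Phi_r$, almost surely,*
$$\Pr\big(D_H(f,f_0)>n^{-r/(2r+s)}\ell^{(s+6)/2}\mid\text{data}\big)\to0 .$$

We prove the theorems now, using lemmas that are stated in Section 4 and proved in the Appendix.

### 3.1 Proof of Theorem 1

We first define the restricted families used in all three proofs. For a finite nonzero measure $\nu$ on triples $(v,\alpha,\beta)$, put
$$Z_\nu(x)=\int e^{v^Tx}d\nu,\qquad p_\nu(x)=\frac1{Z_\nu(x)}\int e^{v^Tx}\psi(\alpha+\beta^Tx)\,d\nu .$$

**Definition 2.** An *$L$-block* is a pair $(\varphi,p)=(\ln Z_\nu,p_\nu)$, where $\nu$ is a probability measure on $\{|v|_\infty\le L,\ |\beta|_\infty\le L\}$. The pair $(\sigma^2|x|^2/2,\ 1/2)$ also counts as an $L$-block.

Fix $D\ge1$. The family $\mathcal F_n(L,m)$ consists of the regression functions that are within $n^{-2}$, uniformly on $Q_D$, of a softmax combination of

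- at most $m$ experts with parameters in $[-n^3,n^3]$, and
- at most one $L$-block, with score $u_0+\varphi$ and output $p$, where $|u_0|\le n^3$.

These families increase with $L$ and $m$. When $X$ is uniform on $\Omega$, we take $D=1$.

**Proposition 1.** *Suppose a family $\mathcal F$ of regression functions is covered by at most $e^T$ sets of diameter at most $4n^{-2}$ in the supremum norm on $Q_D$. Suppose also that $P_X(Q_D^c)\le2T/n$. Then, with probability at least $1-e^{4-T}$, every $f\in\mathcal F$ with $D_H^2(f,f_0)>16T/n$ has $\Lambda_n(f)\le e^{-4T}$.*

**Proposition 2.** *Fix $D\ge1$ and $c>0$, and let $C_1$ be the constant of Lemma 1. Almost surely, for large $n$, the following hold for all $k\ge1$ and all integers $T\in[n^c,n^{4/3}]$ and $L\in[\ell,n]$.*

*a) With $m=\min\{k,\ 3C_1T/\max(L,\ln k)^2\}$,*
$$\int_{\mathcal F_n(L,m)^c}\Lambda_n\,d\pi_k\le e^{-2T}.$$

*b) If $P_X(Q_D^c)\le2T/n$, then*
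$$\int_{\{D_H^2>16T/n\}}\Lambda_n\,d\pi_k\le2e^{-2T}.$$

Both propositions are proved in the Appendix. The second controls the numerator of the posterior under any prior on $K$, so condition (C) is needed only for the denominator.

*Proof of a).* Let $D_n=1+\max_{i\le n}|X_i|_\infty$. The moment condition and the Borel–Cantelli lemma give $\ln D_n=o(n)$ almost surely.

Fix $\gamma>0$, and take $m$ and $f_-$ from Lemma 5. Apply Lemma 4 with $D=D_n$, and apply the strong law to $\ln(f_0/f_-)$. Almost surely, for large $n$ and all $k>m$,
$$I_{n,k}\ge\exp\{-5\gamma n-C_\gamma'\ln^2(nk)\}.$$
For small enough $\delta$, this is eventually at least $e^{-6\gamma n}$ for all $m<k\le e^{\delta\sqrt n}$. By (C), $I_n\ge e^{-7\gamma n}$ for large $n$.

Given $\varepsilon\in(0,1)$, choose $D$ with $P_X(Q_D^c)\le\varepsilon^2/16$, and put $T=\lfloor n\varepsilon^2/16\rfloor$. Proposition 2b) gives
$$\Pr(D_H>\varepsilon\mid\text{data})\le2e^{-2T+7\gamma n}.$$
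This tends to zero when $\gamma=\varepsilon^2/100$.

*Proof of b).* There are $m,\delta,c$ and a subsequence along which $\lambda_n[m\le K\le e^{\delta\sqrt n}]\le e^{-cn}$. Decrease $c$ so that $C_1c\le\delta^2$. Let $\mathcal G_n$ consist of the mixtures that have fewer than $m$ experts or are within $n^{-2}$ of $1/2$ on $\Omega$. By Lemma 1b) with $R=cn$, the prior probability of $\mathcal G_n^c$ is at most $4e^{-cn}$ along the subsequence.

Let $w(x)=\sin(2\pi Jx_1)$, with $J$ a positive integer, and let $\mu$ have fewer than $m$ experts. Fix $x_2,\dots,x_s$ and clear denominators in $\mu(x)-t$. The result is an exponential sum in $x_1$ with at most $d=m2^m$ terms. By Rolle's theorem, it either vanishes identically or has fewer than $d$ zeros. Hence $\{\mu>t\}$ and $\{\mu<t\}$ meet each such line in at most $d$ intervals. The integral of $w$ over an interval is at most $1/J$ in absolute value.

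Write $g=\mu-1/2=\int_0^\infty(I[g>t]-I[g<-t])\,dt$. Together with Chebyshev's inequality, the preceding count gives
$$\Big|\int_\Omega gw\Big|\le\int_0^\infty\min\Big\{\frac{\|g\|_2^2}{t^2},\frac{2d}J\Big\}dt=2\|g\|_2\sqrt{2d/J}\le\frac{\|g\|_2}{60},\tag{2}$$
once $J$ is fixed large enough. Set $\mu_0=1/2+\eta w$, with $\eta>0$ so small that $f_0\in\Phi$ and $3\eta^2<c$.

Uniformly in $k$, we have $I_{n,k}\ge e^{-C\ell^2}\Lambda_n(1/2)$. For $k=1$, restrict $\alpha_1$ and $\beta_1$ to coordinates of size at most $1/n$. For $2\le k\le e^{24\ell}$, use Lemma 4 with one expert. For larger $k$, use Lemma 1b) with $R=0$. Since
$$E\ln\{2f_0(Y|X)\}\le4\|\mu_0-1/2\|_2^2=2\eta^2,$$
it follows that $I_n\ge e^{-3\eta^2n}$ for large $n$, almost surely.

Now use (1), and Proposition 2b) with $T=\lceil3\eta^2n\rceil$. Along the subsequence, the posterior probability of $\mathcal G_n\cap\{D_H\le7\eta\}$ tends to one in probability. On this set $\|\mu-1/2\|_2\le15\eta$, so (2) gives $|\int(\mu-1/2)w|\le\eta/4$ for large $n$. Therefore
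$$\Big|\int(\hat\mu_n-1/2)w\Big|\le\frac\eta4+o_P(1),\qquad\text{whereas}\qquad\int(\mu_0-1/2)w=\frac\eta2 .$$
Thus R-consistency fails, and so does D-consistency. $\square$

### 3.2 Proof of Theorem 2

Write $\rho=\rho_{n,k}$, and let
$$N=\rho^{-1/r}=\max\Big[1,\ \min\Big\{k^{1/s},\ n^{1/(2r+s+\kappa)},\ (n/\ln^2k)^{1/(2r+s)}\Big\}\Big].\tag{3}$$
Put $A_1=6r+13$ and $T_{n,k}=\lceil n\rho^2\ell^{A_1}\rceil$. For large $n$ this lies in $[n\varepsilon_n^2,n^{4/3}]$, so Proposition 2 applies.

*The denominator.* We claim that almost surely, for large $n$,
$$I_{n,k}\ge e^{-T_{n,k}}\quad\text{for all }k.\tag{4}$$

First suppose $N\le\ell^3$. By concavity, $\ln f$ is at least the gate-weighted average of the experts' log-likelihoods. The gates are independent of the $(\alpha_j,\beta_j)$, so $\int\ln f(y|x)\,d\pi_k\ge-C$ on $\Omega$. Jensen's inequality and $f_0\le1$ give $I_{n,k}\ge e^{-Cn}$. This suffices, because $T_{n,k}\ge n\ell^{13}$.

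For $N>\ell^3$ we use the approximations $f_{N'}$ of Lemma 3. They satisfy
$$E\frac{f_0}{f_{N'}}=1+\int\frac{(\mu_0-\mu_{N'})^2}{\mu_{N'}(1-\mu_{N'})}\le\exp(CN'^{-2r}).$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,
$$\Lambda_n(f_{N'})\ge n^{-3}\exp(-CnN'^{-2r})\quad\text{for all integers } N'\in[\ell,n].\tag{5}$$

Take $N'=\lfloor N/\ell^2\rfloor$. Since $N>1$, it is at most each of the three terms in braces in (3). Thus $f_{N'}$ has fewer than $N^s\le k$ experts, and its parameters are bounded by $N^{\kappa/2}\ell^6$. Moreover, $N^{s+\kappa}\le n\rho^2$ and $N^s\ln^2k\le n\rho^2$. Lemma 4 and (5) give
$$-\ln I_{n,k}\le CN^s(N^\kappa\ell^{12}+\ln^2k)+Cn\rho^2\ell^{4r}+3\ell\le T_{n,k}.$$
This proves (4).

*Proof of a).* By (4) and Proposition 2b), the posterior probability of $\{D_H^2>16T_{n,k}/n\}$ given $k$ is at most $2e^{-T_{n,k}}\le2e^{-n\varepsilon_n^2}$.

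*Proof of c).* Take $k=\lceil\varepsilon_n^{-s/r}\rceil$ and $T=T_{n,k}$. For large $n$, we have $\rho_{n,k}=\varepsilon_n$ and $\lambda(k)\ge e^{-Cn\varepsilon_n^2}$. Hence $I_n\ge e^{-3T/2}$. Apply Proposition 2b), with this $T$, to every value of $K$.

*Proof of b).* We first locate the posterior in a family of small entropy. We then choose $f_0$ away from all such families.

Use Proposition 2a) with $T=T_{n,k}$ and $L=\lceil\ell N^{\kappa/2}\rceil$. By (3), at least one of the inequalities
$$k\le N^s,\qquad n\rho^2\le N^{s+\kappa},\qquad n\rho^2\le N^s\ln^2k$$
holds. In each case, the number $m$ in that proposition is at most $\ell^{A_1+1}N^s$.

Let $a>0$ be a constant chosen below. For the integers $j$ with $N_j:=2^j\ell^{-a}\in[1,2\varepsilon_n^{-1/r}]$, put
$$\mathcal S_{n,j}=\mathcal F_n\big(2\ell N_j^{\kappa/2},\ \ell^{A_1+1}N_j^s\big).$$
All these $j$ are at most $2\ell$ for large $n$. Let $j(k)$ be the one with $N\le N_j<2N$. By (4), for each $f_0\in\Phi_r$, almost surely,
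$$\sup_k\Pr(\mathcal S_{n,j(k)}^c\mid k,\text{data})\to0.\tag{6}$$

Take a nonzero smooth function $\zeta$ with compact support in $(0,1)^s$, and independent fair signs $\omega_{ji}$. Define
$$\mu_0(x)=\frac12+c_0\sum_{j\ge1}j^{-2}2^{-jr}\sum_{i\in\{0,\dots,2^j-1\}^s}\omega_{ji}\,\zeta(2^jx-i).$$
Level $j$ has $C^r$ norm $O(c_0j^{-2})$. So for small $c_0$, every choice of signs gives a member of $\Phi_r$, and of $\Phi$ when $r=2$.

Let $\delta_j=c_0j^{-2}2^{-jr}\|\zeta\|_2$. For large $n$, we have $\delta_j/4\in[1/n,1]$ for all the $j$ under consideration, so Lemma 2b) applies to $\mathcal S_{n,j}$ at this scale. If $\kappa=2$, use the first term of its minimum, which is $(2\ell)^sN_j^s$. If $\kappa>2$, then $2r/(s+1)=1-\kappa/4$, and the second term is at most
$$C\ell^{s/2+4}N_j^{s\kappa/4}\,2^{js(1-\kappa/4)}=C\ell^{s/2+4-as\kappa/4}\,2^{js}.$$
In both cases, for large $n$,
$$H_2(\delta_j/4,\mathcal S_{n,j})\le2^{js}\ell^{A_2-as/2},$$
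where $A_2=A_2(r,s)>0$ does not depend on $a$. Choose $a=2(A_2+1)/s$. Then this entropy is at most $2^{js}/\ell$, and $2^{js}\ge\ell^{as}\ge\ell^2$.

Condition on the signs at all levels other than $j$. If two patterns at level $j$ differ in $d$ places, the corresponding functions are at $L_2$ distance $2\delta_j(d2^{-js})^{1/2}$. If both functions are within $\delta_j/4$ of the same covering set, then $d\le2^{js}/4$. By Hoeffding's inequality, a Hamming ball of that radius has probability at most $\exp(-2^{js}/8)$. Therefore, for large $n$,
$$P_\omega\big\{\operatorname{dist}_2(\mu_0,\mathcal S_{n,j})<\delta_j/4\big\}\le\exp(2^{js}/\ell-2^{js}/8)\le e^{-\ell^2/16}.$$

These bounds are summable over $j\le2\ell$ and $n$. We can therefore fix the signs so that $\operatorname{dist}_2(\mu_0,\mathcal S_{n,j})\ge\delta_j/4$ for all large $n$ and all the relevant $j$. On $\mathcal S_{n,j(k)}$ we then have
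$$D_H(f,f_0)\ge\delta_{j(k)}/8\ge c\,\rho_{n,k}\,\ell^{-2-ar}.$$
Together with (6), this proves the first assertion for any $A>2+ar$. The second follows because the posterior is an average of the posteriors given $k$, and $\rho_{n,k}\ge\varepsilon_n$. $\square$

### 3.3 Proof of Theorem 3

Let $N=\lceil n^{1/(2r+s)}\rceil$ and $T=N^s\ell^{s+2}$. The mixture $f_N$ of Lemma 3 has $m\le C(N\ell)^s$ experts. Subtract its first score from all its scores, so that $u_1=0$ and $v_1=0$. For large $n$, its parameters are bounded by $n^2=\sigma$.

The box of half-width $1/\{n(s+1)\}$ about these parameters has $\pi_m$-probability at least $e^{-Cm\ell}$, and $f\ge e^{-3/n}f_N$ on this box. With (5) and the lower bound on $\lambda(m)$, we get $I_n\ge e^{-T}$ for large $n$, almost surely.

Let $\mathcal F$ be the family of mixtures with at most $\ell T$ experts and parameters in $[-n^3,n^3]$. Its complement has prior probability at most
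$$Ce^{-c\ell T}+C\ell Te^{-n^2/2}\le e^{-3T}.$$
By (1) and the Borel–Cantelli lemma, the complement eventually contributes at most $e^{-2T}$ to the numerator of the posterior.

The family $\mathcal F$ does not involve $\sigma$, and by Lemma 2a) its entropy is at most $\ell^3T$. Proposition 1, with $\ell^3T$ in place of $T$, shows that the posterior probability of $\{D_H^2>16\ell^3T/n\}$ tends to zero almost surely. $\square$

## 4 Lemmas Used for Proving the Theorems

In the first two lemmas, $D\ge1$ is fixed, $n$ is large and $\ell\le L\le n$. The threshold on $n$ depends only on $s$, $\sigma$ and $D$.

**Lemma 1** (*Tail condition*). *There is a constant $C_1=C_1(s,\sigma,D)$ such that the following hold for all $k\ge1$ and $0\le R\le n^{3/2}$.*

*a) With $m=\min\{k,\ C_1R/\max(L,\ln k)^2\}$, we have $\pi_k\{\mathcal F_n(L,m)^c\}\le3k^{-2}e^{-R}$.*

*b) If $\ln k>24\ell$ and $\ln^2k>C_1R$, then $\pi_k\{\sup_{Q_D}|\mu-1/2|>n^{-2}\}\le3k^{-2}e^{-R}$.*

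Let $H_\infty(\varepsilon,\mathcal F)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$, in the supremum norm on $Q_D$, that cover $\mathcal F$. Define $H_2$ in the same way using $L_2(\Omega)$.

**Lemma 2** (*Entropy condition*). *There is a constant $A_0=A_0(s)$ such that, for all $m\ge0$:*

*a) $H_\infty(4n^{-2},\mathcal F_n(L,m))\le C(m+1)\ell+\ell^{A_0}L^s$.*

*b) For $1/n\le\varepsilon\le1$,*
$$H_2(\varepsilon,\mathcal F_n(L,m))\le C(m+1)\ell+\ell^{A_0}\min\{L^s,\ L^{s/2}\varepsilon^{-2s/(s+1)}\}.$$

**Lemma 3** (*Approximation of smooth relations*). *Let $f_0\in\Phi_r$. For every large $N$ there is a mixture $f_N$ with at most $C(N\ln N)^s$ experts, and with parameters bounded by $N^{\kappa/2}(\ln N)^6$, such that $\sup_\Omega|\mu_N-\mu_0|\le CN^{-r}$.*

The approximating mixtures need not satisfy $u_1=0$ and $v_1=0$. The next lemma places such a mixture inside a larger model. Let $b_k=\sigma\sqrt{2\ln\{4(s+1)k\}}$.

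**Lemma 4** (*Prior mass*). *Let $n\ge2$, and let $f^*$ be a mixture of $m<k$ experts with parameters bounded by $B\ge1$. Suppose that $X_1,\dots,X_n\in Q_D$, where $D\ge1$, and that the normalizer of $f^*$ satisfies*
$$Z^*(x)\ge nk\exp\{b_k(1+|x|_1)\}\tag{7}$$
*on $Q_D$. Then*
$$I_{n,k}\ge\Lambda_n(f^*)\exp[-Cm\{B^2+\ln(nD)\}],$$
*where $C$ depends only on $s$ and $\sigma$. If $D=1$, the conclusion holds without (7) when $B$ is replaced by $B+\ln(nk)$.*

**Lemma 5** (*Approximation of arbitrary relations*). *Take any law of $(Y,X)$ and any $\gamma>0$. There are constants $m$ and $C_\gamma$, and a function $f_-$ with bounded logarithm and $E\ln(f_0/f_-)\le4\gamma$, with the following property. For all $n\ge2$ and $k\ge1$, some $m$-expert mixture $f^*\ge f_-$ has parameters bounded by $C_\gamma\ln(nk)$ and satisfies (7) on all of $\mathbb R^s$.*

## 5 Conclusions

With fixed-variance normal priors, a large number of experts does not cause inconsistency through overfitting, since Proposition 2 holds for every $k$. Too many experts lead instead to underfitting. The many typical experts average to $1/2$, and an expert that outweighs them costs order $\ln^2k$ in log prior probability. This explains the threshold $\ln k=o(\sqrt n)$ and the third term of $\rho_{n,k}$. The first term reflects too few experts, and the second reflects the prior cost of steep gates and experts.

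Some questions remain. We have not found the exact logarithmic factors. The lower bound of Theorem 2 concerns the posterior distribution, and it does not rule out a faster rate for the posterior mean. Nor have we shown that (C) is necessary for C-consistency alone.

## Appendix: Secondary Propositions and Proofs

**Proposition 3.**

*a) Two softmax combinations with the same index set satisfy, pointwise,*
$$|\mu-\mu'|\le\max_j|a_j-a_j'|+\max_j|p_j-p_j'|.$$

*b) Let $x_i$ be the centers of the $M^s$ cubes of side $1/M$ that tile $\Omega$. Give index $i$ the score $tM^2(2x_i^Tx-|x_i|^2)$, where $t>0$. For $x\in\Omega$, the indices with $|x-x_i|_\infty>1/M$ have total softmax weight at most $M^se^{-3t/4}$.*

For $B\ge1$, let $\mathcal C_B$ be the set of averages, under arbitrary probability measures, of the functions
$$z\mapsto e^{w^Tz}\psi(a+b^Tz),\qquad z\in Q_1,\quad|w|_\infty\le1,\quad|b|_\infty\le B,\quad a\in(-\infty,\infty].$$

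**Proposition 4.** *Let $0<\eta\le1/2$ and $t=\ln(e/\eta)$. Take all norms on $Q_1$, and let $C$ depend only on $s$.*

*a) $H_\infty(\eta,\mathcal C_B)\le CB^st^{s+1}$.*

*b) Each average in $\mathcal C_B$ is uniformly within $\eta$ of a convex combination of at most $C(Bt)^s$ of the functions being averaged.*

*c) $H_2(\eta,\mathcal C_B)\le Ct^s\eta^{-2s/(s+1)}$.*

### Proof of Proposition 3

Let $g_j$ be the softmax weights. Then $\partial\mu/\partial a_j=g_j(p_j-\mu)$ and $\partial\mu/\partial p_j=g_j$, which gives a).

In b), the weights are proportional to $\exp(-tM^2|x-x_i|^2)$. Compare $x_i$ with the center of a cube containing $x$. The latter is at least as close to $x$ in every coordinate. In some coordinate, the squared distances differ by at least $3/(4M^2)$. So index $i$ has weight at most $e^{-3t/4}$. $\square$

### Proof of Proposition 4

On the strip $|\operatorname{Im}\xi|\le\pi/2$, the function $\psi$ is holomorphic and $|\psi|\le1$. Each generating function is therefore holomorphic, and bounded by $e^{s+1}$, on the polydisc of radius $1/(sB)$ about any point of $Q_1$.

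Divide $Q_1$ into $O(B^s)$ cubes of half-side at most $1/(2sB)$. On each cube, take the Taylor polynomial of degree less than $d$ in each variable. By Cauchy's estimates, the error is at most $C2^{-d}$, which is at most $\eta/4$ for some $d=O(t)$. This approximation is linear, so the same bound holds for averages. It maps $\mathcal C_B$ into a bounded subset of a space of dimension $O((Bt)^s)$. The volume bound for covering numbers gives a), and Carathéodory's theorem in that space gives b).

For c) we use Theorem 2.6.9 of van der Vaart and Wellner (1996). It states that if a class bounded by one has $L_2$ covering numbers $O(\eta^{-V})$ under a probability measure, then its closed convex hull has entropy $O(\eta^{-2V/(V+2)})$.

Half-spaces restricted to $Q_1$ are indexed by a unit normal and a bounded offset, and the volume of a symmetric difference is Lipschitz in these $s$ parameters. So their indicators, together with the negatives of these, satisfy the hypothesis with $V=2s$. Their closed convex hull $\mathcal H$ has entropy $O(\eta^{-2s/(s+1)})$. Since $\psi$ is a distribution function, $\psi(a+b^Tz)$ belongs to $\mathcal H$.

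Expanding the exponential writes a member of $\mathcal C_B$ as a sum over multi-indices,
$$\sum_{i}\frac{z^i}{i!}G_i(z),\qquad G_i=\int w^i\psi(a+b^Tz)\,d\nu\in\mathcal H,\qquad\sum_i\frac1{i!}=e^s .$$
All but $O(t^s)$ terms together contribute at most $\eta/4$. Cover each remaining $G_i$ at scale $\eta e^{-s}/2$. $\square$

### Proof of Proposition 1

In each covering set that contains some $f\in\mathcal F$ with $D_H^2>16T/n$, pick one such $f_c$. All members of $\mathcal F$ in that set are bounded above by
$$U=f_c+4n^{-2}+I[x\notin Q_D].$$
By subadditivity of the square root,
$$E\sqrt{U/f_0}\le1-\frac{8T}n+\frac4n+2P_X(Q_D^c)\le\exp\Big(\frac{4-4T}n\Big).$$
Markov's inequality gives $P\{\Lambda_n(U)>e^{-4T}\}\le e^{4-2T}$. Sum over the covering sets. $\square$

### Proof of Proposition 2

By (1) and Lemma 1a) with $R=3T$, assertion a) fails for a given $(n,k,T,L)$ with probability at most $3k^{-2}e^{-T}$. This is summable over all four indices.

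For b), use a) with $L=\ell$, and enlarge the family to $\mathcal F_n(\ell,3C_1T/\ell^2)$, which does not depend on $k$. By Lemma 2a), its entropy is at most $CT/\ell+\ell^C\le T$. Apply Proposition 1. The failure probabilities $e^{4-T}$ are summable over $(n,T)$. $\square$

### Proof of Lemma 1

Put $L_k=\max(L,\ln k)$. Let $\tau=L$ if $\ln k\le24L$, and let $\tau=\ln k/\{8(1+sD)\}$ otherwise. In both cases $\tau\ge cL_k$.

Call expert $j$ *large* if $|\theta_j|_\infty>\tau$. These events are independent, and each has probability at most $q=4(s+1)e^{-\tau^2/(2\sigma^2)}$. Since $L_k\ge\ell$, there is a $C_1$ with $kq\le\exp(-2L_k^2/C_1)$ for large $n$. The probability that more than $m_0=C_1R/L_k^2$ experts are large is at most
$$(kq)^{\lfloor m_0\rfloor+1}\le e^{-L_k^2/C_1}e^{-R}\le k^{-2}e^{-R}.$$
If $\ln k\le24n$, the probability that some parameter exceeds $n^3$ in absolute value is also at most $k^{-2}e^{-R}$.

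*Case $\ln k\le24L$.* The experts that are not large, if there are any, combine exactly into an $L$-block. Its intercept is $u_0=\ln\sum e^{u_j}$, and $|u_0|\le L+\ln k\le n^3$. This proves a) in this case.

*Case $\ln k>24L$.* For $j\ge2$ and $x\in Q_D$, consider
$$e^{u_j+v_j^Tx}I[|\theta_j|_\infty\le\tau]\qquad\text{and}\qquad e^{u_j+v_j^Tx}\psi(\alpha_j+\beta_j^Tx)I[|\theta_j|_\infty\le\tau].$$
Both lie in $[0,k^{1/8}]$, and both are Lipschitz in $x$ with constant $C\tau k^{1/8}$. Without the indicators, their means would be $z(x)=e^{\sigma^2(1+|x|^2)/2}\ge1$ and, by symmetry, $z(x)/2$. By the Cauchy–Schwarz inequality, the indicators change the means by $O(\sqrt q)=O(k^{-1/8})$.

At a fixed $x$, Hoeffding's inequality shows that each sum over $j$ deviates from its mean by more than $k^{7/8}$ with probability at most $2e^{-2\sqrt k}$. Take a union bound over a grid of mesh $1/k$ in $Q_D$. Since $k\ge n^{24}$, the total probability is at most $Ck^se^{-2\sqrt k}\le k^{-2}e^{-R}$.

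The first expert adds at most one to either sum. So outside this event, the experts that are not large have combined score and output
$$\ln k+\frac{\sigma^2}2+\frac{\sigma^2|x|^2}2+O(k^{-1/8})\qquad\text{and}\qquad\frac12+O(k^{-1/8}),$$
uniformly on $Q_D$. As $k^{-1/8}\le n^{-3}$, Proposition 3a) lets us replace them by the special block of Definition 2, with error at most $n^{-2}$. This proves a) when $\ln k\le24n$.

If $m_0<1$, no expert is large, and $\mu$ is within $n^{-2}$ of $1/2$. Taking $L=\ell$ gives b). This also gives a) when $\ln k>24n$, because then $m_0<1$ and the constant $1/2$ is the output of the special block. $\square$

### Proof of Lemma 2

Round $u_0$ and the parameters of the experts to a grid of mesh $cn^{-2}$. This contributes $C(m+1)\ell$ to the entropy. By Proposition 3a), it remains to divide the blocks into classes within which $\varphi$ varies by at most $\varepsilon/8$ uniformly, and $p$ varies by at most $\varepsilon/8$ in the relevant norm. In part a), $\varepsilon=4n^{-2}$. The special block forms its own class.

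We use a local representation. Suppose that under a measure $\nu'$ we have $|v-v_0|_\infty\le1/h$ and $|\beta|_\infty\le L$. Let $x=x_0+hz$ with $z\in Q_1$. Averaging under the probability measure $e^{v^Tx_0}d\nu'/Z_{\nu'}(x_0)$ gives
$$Z_{\nu'}(x)=Z_{\nu'}(x_0)\,e^{v_0^T(x-x_0)}F_0(z),\qquad p_{\nu'}(x)=\frac{F_1(z)}{F_0(z)},\tag{8}$$
where $F_0\in\mathcal C_1$, $F_0\ge e^{-s}$ and $F_1\in\mathcal C_{\max(1,Lh)}$.

*Part a).* Cover $Q_D$ by $O(L^s)$ cubes of half-side $h=1/L$, and use (8) with $\nu'=\nu$ and $v_0=0$. On each cube, record $\ln Z_\nu(x_0)=O(L)$, $F_0$ and $F_1$ to accuracy $cn^{-2}$. By Proposition 4a), the total entropy is $O(L^s\ell^{s+1})$. This also proves the first bound in b).

*Part b).* Let $M=\lceil\sqrt L\rceil$. Divide $\Omega$ into $M^s$ cubes $Q$ of side $1/M$, with centers $x_Q$. Partition $[-M^2,M^2]^s$ into $(2M)^s$ cubes $W$ of side $M$, with centers $v_W$. Let $Z_W$ and $p_W$ correspond to the restriction of $\nu$ to $\{v\in W\}$.

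Put $\eta=c\varepsilon\ell^{-s/2}$ and $t=\ln\{(2M)^s/\eta\}$, so that $t\le (s+2)\ell$ for large $n$. Call $(Q,W)$ *active* if $Z_W(x)\ge e^{-t}Z_\nu(x)$ for some $x\in Q$, and fix one such witness $x$.

*There are at most $CM^st^s$ active pairs.* To see this, let $(Q,W)$ and $(Q',W')$ be active, with witnesses $x$ and $x'$. Then
$$Z_W(x)Z_{W'}(x')\ge e^{-2t}Z_\nu(x)Z_\nu(x')\ge e^{-2t}Z_{W'}(x)Z_W(x').$$
Also,
$$\ln Z_W(x)-\ln Z_W(x')\le v_W^T(x-x')+\tfrac M2|x-x'|_1,$$
and the analogous inequality holds for $W'$. With $a=M(x-x')$ and $b=(v_W-v_{W'})/M$, it follows that
$$a^Tb\ge-2t-\sqrt s\,|a|.$$

Assign to each active pair the point $Mx+v_W/M\in[-M,2M]^s$. If two such points lie in the same unit cube, then $|a+b|^2\le s$, and so
$$|a|^2+|b|^2\le s+4t+2\sqrt s\,|a| .$$
Thus $|a|,|b|\le C\sqrt t$. Given one pair assigned to a unit cube, this leaves $O(t^{s/2})$ choices for each of $Q'$ and $W'$. There are $O(M^s)$ unit cubes, so the count follows.

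Now classify the blocks by their list of active pairs and by three items for each active pair. The items come from (8), applied to the restricted measure with $x_0=x_Q$, $v_0=v_W$ and $h=1/(2M)$:

1. the number $\ln Z_W(x_Q)\in[-t-2sL,\ sL]$, to accuracy $\eta$;
2. the function $F_0$, to accuracy $\eta$ in the supremum norm;
3. the function $F_1$, to accuracy $\eta$ in $L_2$.

The list costs $O(\ell)$ entropy per active pair. By Proposition 4a) and c), the total entropy is at most $\ell^{A_0}L^{s/2}\varepsilon^{-2s/(s+1)}$.

Consider two blocks in the same class. On a cube $Q$, the inactive $W$ have total weight at most $\eta$, so deleting them changes $\varphi$ and $p$ by $O(\eta)$. For the active $W$, the scores $\ln Z_W$ of the two blocks differ by $O(\eta)$. Hence $|\varphi-\varphi'|\le C\eta$. By Proposition 3a), on $Q$,
$$|p-p'|^2\le C\eta^2+C\sum_{W:\,(Q,W)\text{ active}}|F_1-F_1'|^2 .$$
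Integrate over $Q$ and sum over all the cubes. This gives
$$\|p-p'\|_2^2\le C\eta^2+CM^{-s}(M^st^s)\eta^2\le C\ell^s\eta^2,$$
which is at most $(\varepsilon/8)^2$ when $c$ is small. $\square$

### Proof of Lemma 3

On $\Omega$, the function $\mu_0$ is in $C^r$ and is bounded away from 0 and 1. Extend it to a function in $C^r(\mathbb R^s)$. Put
$$M=\lceil N^{\kappa/4}(\ln N)^2\rceil,\qquad q=N/M .$$
Since $\kappa<4$ and $1-\kappa/4\le2r/(s+1)$, for large $N$,
$$N^c\le q\le N^{2r/(s+1)}(\ln N)^{-2}.\tag{9}$$
Let $x_i$ be the centers in Proposition 3b). All bounds below are uniform in $i$.

*Step 1: smoothing near $x_i$.* Let $\zeta$ be smooth and compactly supported, with $\zeta=1$ on $Q_1$. Write
$$F(z)=\zeta(z)\{\mu_0(x_i+z/M)-\mu_0(x_i)\}=E_1(z)+E_2(z),$$
where $E_1$ is $\zeta$ times the Taylor polynomial at zero, of degree $r_0$, of the term in braces. Every fixed Hölder norm of $E_1$ is $O(1/M)$, and $\|E_2\|_{C^r}=O(M^{-r})$.

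Take a kernel $\Theta$ whose Fourier transform is smooth, even, $[0,1]$-valued, equal to one near zero, and supported in the unit ball. Write $\Theta_b=b^s\Theta(b\,\cdot)$. All moments of $\Theta$ of positive order vanish. For $E$ supported in a fixed ball, $b\ge1$ and $r'>0$, Taylor's formula and Minkowski's inequality give
$$\|E-E*\Theta_b\|_\infty+\|E-E*\Theta_b\|_{L_2(\mathbb R^s)}\le C_{r'}b^{-r'}\|E\|_{C^{r'}} .$$
In particular, $\int_{|\xi|>b}|\hat E|^2\le C_{r'}b^{-2r'}\|E\|_{C^{r'}}^2$.

Let $G=F*\Theta_q$. Use these bounds with $r'=r$ for $E_2$, and with a large $r'$ for $E_1$. They give $\|G-F\|_\infty\le CN^{-r}$. Summing over dyadic shells in $\{|\xi|\le q\}$ gives
$$V^2:=\int|\xi|^{s+1}|\hat G(\xi)|^2d\xi\le CM^{-2}+CM^{-2r}\max(1,q^{s+1-2r})\ln N .$$
By (9), $M^{-2r}q^{s+1-2r}=N^{-2r}q^{s+1}\le(\ln N)^{-4}$. Hence $V\to0$ as $N\to\infty$.

*Step 2: an integral of logistic functions.* Fourier inversion in polar coordinates gives $G(z)=\int_{|\omega|=1}G_\omega(\omega^Tz)\,d\omega$, where
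$$G_\omega(y)=\frac1{2(2\pi)^s}\int_{-q}^q|\tau|^{s-1}\hat G(\tau\omega)e^{\mathrm i\tau y}d\tau .$$
For $s=1$, the sphere carries counting measure.

The Fourier transform of $\psi'$ is $\chi(\tau)=\pi\tau/\sinh(\pi\tau)$, which is bounded away from zero on $[-1,1]$. Define the real function $\Gamma_\omega$ by inserting the factor $\mathrm i\tau/\chi(\tau/q)$ in the integral for $G_\omega$. Then $G_\omega'=\Gamma_\omega*\{q\psi'(q\,\cdot)\}$, and so
$$G_\omega(y)-G_\omega(0)=\int\Gamma_\omega(a)\big[\psi\{q(y-a)\}-\psi(-qa)\big]da .$$
By Plancherel's theorem,
$$\int\|\Gamma_\omega\|_{L_2(\mathbb R)}^2d\omega\le C\iint|\tau|^{2s}|\hat G(\tau\omega)|^2d\tau\,d\omega\le CV^2 .$$

For $|y|\le\sqrt s\le|a|$, the bracket is at most $e^{-q(|a|-\sqrt s)}$ in absolute value. By the Cauchy–Schwarz inequality, restricting to $|a|\le\sqrt s+1$ changes $G$ by $O(e^{-q})$ on $Q_1$. The remaining signed measure $\Gamma_\omega(a)\,da\,d\omega$ has total variation $\vartheta=O(V)$.

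Use $-\psi(y)=\psi(-y)-1$ to make this measure positive, and note that $G(0)=O(N^{-r})$. For $z\in Q_1$ we obtain
$$\mu_0(x_i+z/M)=c_i+\int\psi(a+b^Tz)\,d\nu_i(a,b)+O(N^{-r}).$$
Here $\nu_i$ is a positive measure of mass $\vartheta=o(1)$ on $\{|a|\le Cq,\ |b|_\infty\le q\}$, and $c_i=\mu_0(x_i)+o(1)$. Thus $c_i=(1-\vartheta)\psi(a_0)$ with $|a_0|\le C$. The first two terms on the right therefore form an average of logistic functions.

By Proposition 4b), we can replace this average by
$$\sum_jw_{ij}\psi(a_{ij}+b_{ij}^Tz),$$
a convex combination of at most $C(q\ln N)^s$ terms, at a further error of $N^{-r}$. Mixing the weights with uniform weights, in proportion $N^{-r}$, ensures that $w_{ij}\ge N^{-C}$ and adds at most $N^{-r}$ to the error.

*Step 3: joining the cells.* Let $t=2(r+s)\ln N$. Give expert $(i,j)$ the score and output
$$\ln w_{ij}+tM^2(2x_i^Tx-|x_i|^2)\qquad\text{and}\qquad\psi\{a_{ij}+Mb_{ij}^T(x-x_i)\}.$$
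By Proposition 3b), the cells with $|x-x_i|_\infty>1/M$ have total weight at most $N^{-r}$. Every other cell has combined output $\mu_0(x)+O(N^{-r})$.

There are at most $CM^s(q\ln N)^s=C(N\ln N)^s$ experts. The gate parameters are $O(M^2\ln N)=O(N^{\kappa/2}(\ln N)^5)$. The other parameters are $O(qM)=O(N)$, and $\kappa\ge2$. $\square$

### Proof of Lemma 4

Require the parameters of experts $2,\dots,m+1$ to lie within $1/\{n(1+sD)\}$ of those of $f^*$. This has prior probability at least $\exp[-Cm\{B^2+\ln(nD)\}]$. On $Q_D$, the scores and log-likelihoods of these experts then differ from those in $f^*$ by at most $1/n$.

Independently, with probability at least $1/2$, all other gate parameters are bounded by $b_k$. By (7), those experts contribute at most $Z^*/n$ to the normalizer. On the intersection of the two events,
$$f\ge\frac{e^{-2/n}Z^*f^*}{e^{1/n}Z^*+Z^*/n}\ge e^{-4/n}f^*\qquad\text{on }Q_D .$$
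Hence $\Lambda_n(f)\ge e^{-4}\Lambda_n(f^*)$, which proves the first assertion.

If $D=1$, add $(B+b_k)(1+s)+\ln(nk)$ to every gate intercept of $f^*$. This leaves $f^*$ unchanged and ensures (7). The new parameters are bounded by $C\{B+\ln(nk)\}$. $\square$

### Proof of Lemma 5

The density with regression function $(1-2\eta)\mu_0+\eta$ is at least $(1-2\eta)f_0$. Take $\eta$ small, and approximate this regression function in $L_1(P_X)$ by a continuous $\mu_1$ with values in $[\eta,1-\eta]$. The logarithm is Lipschitz on that range, so we can arrange that $E\ln(f_0/f_1)\le\gamma$. Choose $D$ with $P_X(Q_D^c)\ln(1/\eta)\le\gamma$.

Use the gates of Proposition 3b), rescaled to $Q_D$, with the constant outputs $\mu_1(x_i)$. For large $M$ and $t$, uniform continuity gives a mixture $f_2$ with $f_2\ge e^{-\gamma}f_1$ on $Q_D$.

Add $2s$ experts with output $1/2$ and scores $V(\pm x_h-D-1)$, for $h=1,\dots,s$, where $x_h$ is the $h$th coordinate of $x$. Call the result $f^*$. The new scores are at most $-V$ on $Q_D$. So there is a $V_0$ such that $f^*\ge e^{-2\gamma}f_1$ on $Q_D$ whenever $V\ge V_0$. Also $f^*\ge\eta$ everywhere. Therefore
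$$f^*\ge f_-:=e^{-2\gamma}f_1\,\eta^{I[x\notin Q_D]},\qquad E\ln(f_0/f_-)\le4\gamma .$$

Take $V=V_0+sb_k$. For all $x$,
$$\ln Z^*(x)\ge V(|x|_\infty-D-1)\ge b_k|x|_1-V(D+1).$$
Adding $V(D+1)+b_k+\ln(nk)$ to every gate intercept gives (7) on $\mathbb R^s$ without changing $f^*$. The parameters are then bounded by $C_\gamma\ln(nk)$, and the number of experts depends on neither $n$ nor $k$. $\square$

## References

Bariletto, N., Nguyen, H., Ho, N. and Rinaldo, A. (2026). On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*. **2**, 1281–1299.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

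Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*. **10**, 227–236.

Ge, Y. and Jiang, W. (2006). On consistency of Bayesian inference with mixtures of logistic regression. *Neural Computation*. **18**, 224–243.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*. **28**, 500–531.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation*. **3**, 79–87.

Jiang, W. and Tanner, M. A. (1999). Hierarchical mixtures-of-experts for exponential family regression models: approximation and maximum likelihood estimation. *Annals of Statistics*. **27**, 987–1011.

Lee, H. K. H. (2000). Consistency of posterior distributions for neural networks. *Neural Networks*. **13**, 629–642.

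Mao, T., Siegel, J. W. and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*. **29**, 341–346.

Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

Norets, A. and Pati, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory*. **33**, 980–1012.

Norets, A. and Pelenis, J. (2014). Posterior consistency in conditional density estimation by covariate dependent mixtures. *Econometric Theory*. **30**, 606–646.

Norets, A. and Pelenis, J. (2022). Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity. *Econometrica*. **90**, 1355–1377.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

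Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*. **23**, 339–362.

Yang, Y. (1999). Minimax nonparametric classification, Part I: rates of convergence. *IEEE Transactions on Information Theory*. **45**, 2271–2284.
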